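# What ROSS Optimizes: Shapley-Weighted Decentralized Learning Samples a Gibbs Posterior of Its Validation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized learning algorithm ROSS, each agent weights its neighbors' gradients by min-max normalized Shapley values of the accuracy on a small validation set. Accuracy is piecewise constant, so for a small learning rate these values are tied in almost every round. We ask whether the validation set nevertheless changes the objective, and determine exactly how it does. In the diffusion limit with Gaussian gradient noise, the long-run law of every agent's model is the Gibbs law of the training loss, multiplied by a factor $\lambda>1$ for each correctly classified validation sample. The factor depends only on the communication graph, the momentum and the normalization of the weights. It is independent of the data, the classifier, the dimension and the noise level. On bounded-degree expanders it grows at least exponentially in the number of agents, so the implicit penalty on validation errors persists as the network averages the noise away. We also prove an exact property of the aggregation rule: when one sample is in dispute, the Shapley-weighted linear classifier gets it right if and only if at least one neighbor does.

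**Index Terms:** Decentralized learning, Shapley values, implicit bias, Gibbs posterior.

## I. Introduction

In decentralized learning, $N$ agents minimize the average $\mathcal F$ of their local losses by exchanging information with their neighbors. Some neighbors may hold noisy or poisoned data. Wang, Yuan, Li and Duan [1] therefore propose ROSS, in which each agent tries the average step of every coalition of its neighbors and scores the result by its accuracy on a validation set $\mathcal Q$. The Shapley values of this game determine the aggregation weights.

The validation set is meant to act only as a referee, and no gradient is computed on it. When the learning rate is small, all coalitions receive the same score unless the model is very close to changing its prediction on some validation sample. One might thus expect $\mathcal Q$ to drop out in the limit. This raises the question: *what objective does ROSS actually optimize?*

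We answer it in the standard diffusion scaling, where the learning rate $\gamma$ tends to zero at a fixed temperature $\tau$. Let $\mathcal E(x)$ be the number of validation samples that model $x$ misclassifies. We show that the long-run law of ROSS has density proportional to
$$e^{-\mathcal F(x)/\tau}\,\lambda^{-\mathcal E(x)} .$$
Its implicit objective is therefore $\mathcal F+(\tau\ln\lambda)\,\mathcal E$. Intuitively, only a fraction of order $\sqrt\gamma$ of the rounds are untied. Each of them pushes the model by order $\sqrt\gamma$ towards the correct side, so together they compete with the gradient. Our contributions are as follows.

- We prove that, at a single decision boundary, one correct neighbor outweighs any number of arbitrarily wrong ones (Theorem 1).
- We derive the limit law for every connected regular graph and every momentum coefficient, allowing heterogeneous nonconvex losses and nonlinear classifiers (Theorem 2).
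- We show that $\lambda\ge e^{cN}$ on bounded-degree expanders. On the complete graph, with weights summing to one and no momentum, $\lambda\ge 2^{N-1}/\sqrt N$ (Theorem 3). Consequently ROSS can fit arbitrary validation labels from gradients that contain no information about them.

Our results concern exact Shapley values, as in Algorithm 1 of [1], and a validation set that stays fixed as $\gamma\to0$.

Sec. II reviews related work and Sec. III gives preliminaries. Sec. IV studies ROSS at one decision boundary, and Sec. V states and proves the limit theorem. Sec. VI draws consequences and Sec. VII concludes.

## II. Related Work

Shapley values serve as aggregation weights in federated learning in [3], [4]. [1] brings them to decentralized learning, and [2] adds differential privacy. The convergence theorems of [1], [2] bound the average of $\mathbb E|\nabla\mathcal F|^2$. They use only an upper bound on the weights and so cannot detect in which direction the weights move the model. The linear speedup in [1] assumes that noise and heterogeneity vanish with the horizon, a different regime from ours. More recently, [5] proposes a validation-based trajectory Shapley value and leaves its convergence analysis open, and [6] studies how the validation set distorts Shapley values for a fixed model. We know of no earlier result that identifies the limit law of Shapley-weighted training.

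It is well known that repeated accuracy queries can overfit a holdout set [7]. Our result gives the exact amount for ROSS. The scaling we use is the usual one for Langevin algorithms and diffusion approximations of SGD [8], [9]. Gibbs posteriors of the classification error are classical [10], and [11] designs a decentralized protocol that produces a Gibbs measure. In ROSS such a measure arises without being designed in.

On the probabilistic side, [12] shows that a random walk perturbed at one site converges to skew Brownian motion. [13] treats lattice walks with a flat periodic membrane. [14] treats lattice walks with one curved membrane and obtains snapping-out Brownian motion. These theorems do not cover ROSS, whose interfaces are curved and intersect, whose perturbation has unbounded range, and whose steps depend on momentum and on disagreement between agents. Our proof borrows the splitting technique of [15] and the auxiliary momentum sequence used in [16], [1].

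## III. Preliminaries

### A. Decentralized Stochastic Learning

There are $N\ge2$ agents with losses $f_i:\mathbb R^d\to\mathbb R$, and $\mathcal F=\frac1N\sum_if_i$. The communication graph is undirected, connected and regular. Each neighborhood $\mathcal N_i$ contains $i$ and has size $n$. The mixing matrix $\mathbf W$ has entries $\omega_{i,j}=1/n$ for $j\in\mathcal N_i$ and zero otherwise. Apart from the simple eigenvalue $1$, its eigenvalues have modulus at most $\sqrt\rho<1$.

For $z\in\mathbb R^N$ we write $\bar z=\frac1N\sum_iz_i$ and $\|z\|^2=\frac1N\sum_iz_i^2$. For real $s$, let $s^\pm=\max\{\pm s,0\}$.

### B. Cooperative Game and Shapley Value

Let $\varphi_1,\dots,\varphi_n$ be the Shapley values of a game $v$ with $n$ players, and put $c_m=(m-1)!\,(n-1-m)!/(n-1)!$. The standard difference formula (see [17]) is
$$\varphi_j-\varphi_l=\sum_{S\not\ni j,l}c_{|S|+1}\big[v(S\cup\{j\})-v(S\cup\{l\})\big]=\sum_{0<|S|<n}c_{|S|}\,v(S)\,(\mathbf 1_{j\in S}-\mathbf 1_{l\in S}).\tag{1}$$
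Min-max normalization followed by division by the sum gives the weights
$$w_j=\frac{\varphi_j-\min_l\varphi_l}{\sum_m(\varphi_m-\min_l\varphi_l)} .\tag{2}$$
If all Shapley values are equal, a case left undefined in [1], we make the symmetric choice $w_j=1/n$. By (1), the weights are unchanged if $v$ is multiplied by a positive number, or shifted by a constant on nonempty coalitions.

## IV. ROSS at a Decision Boundary

All agents start from the same model $x^{[0]}$ with zero momentum. In round $t$, agent $i$ receives from each $j\in\mathcal N_i$ a stochastic gradient $g^{[t]}_{j,i}$ of $f_j$ at $x_i^{[t-1]}$. For nonempty $S\subseteq\mathcal N_i$ it forms
$$x_{i,S}=x_i^{[t-1]}-\frac{\gamma}{|S|}\sum_{j\in S}g^{[t]}_{j,i},\qquad v_i(S)=1-\frac{\mathcal E(x_{i,S})}{|\mathcal Q|},$$
and computes the weights $w_{i,j}$ of $v_i$ by (2). With momentum coefficient $\alpha\in[0,1)$, the update is
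$$\bar g_i^{[t]}=\kappa\sum_{j\in\mathcal N_i}w_{i,j}g^{[t]}_{j,i},\qquad u_i^{[t]}=\sum_j\omega_{i,j}\big(\alpha u_j^{[t-1]}+\bar g_j^{[t]}\big),\qquad x_i^{[t]}=\sum_j\omega_{i,j}x_j^{[t-1]}-\gamma u_i^{[t]}.\tag{3}$$
In [1] the weights are divided by $\omega_{i,j}$, so $\kappa=n$. We allow any $\kappa>0$ and put $k=\kappa/(1-\alpha)$.

Suppose that the classifier is binary and linear, and that the models $x_{i,S}$ disagree on only one validation sample. Let $a_j$ be the margin of $x_{i,\{j\}}$ on that sample. Up to scale and shift, $v_i$ is then the following game.

**Theorem 1.** *Let $a_1,\dots,a_n\in\mathbb R$, and let $w$ be the weights (2) of the game $v(S)=\mathbf 1\{\sum_{j\in S}a_j>0\}$.*

*(i) If $\min a\le0<\max a$, then $\sum_j(w_j-\frac1n)a_j\ge(\max a-\min a)/n^2$. Otherwise $w$ is uniform.*

*(ii) $\sum_jw_ja_j>0$ if and only if $\max a>0$.*

*Proof.* (i) Unless $\min a\le0<\max a$, the game is constant on nonempty coalitions and $w$ is uniform. So assume this condition and let $a_l=\min a$.

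By the first form of (1), $a_j\ge a_m$ implies $\varphi_j\ge\varphi_m$, and the term $S=\emptyset$ shows that the values are not all equal. Thus $w$ is ordered like $a$, and $w_l=0$. By Chebyshev's sum inequality, $\sum_jw_ja_j$ is at least the mean of the other $n-1$ numbers. That mean exceeds $\frac1n\sum_ja_j$ by $\sum_j(a_j-a_l)/(n(n-1))$, which proves the bound.

(ii) The claim is clear if $\max a\le0$, and it follows from (i) if $\sum_ja_j>0$. In the remaining case, $\sum_ja_j\le0<\max a$, the second form of (1) gives
$$\sum_j(\varphi_j-\varphi_l)a_j=\sum_{0<|S|<n}c_{|S|}\,v(S)\Big(\sum_{j\in S}a_j-\mathbf 1_{l\in S}\sum_{j=1}^na_j\Big).$$
Every term with $v(S)=1$ is positive, and some singleton provides such a term. ∎

To describe many rounds near one boundary, we drop the gradients and keep only the coordinate normal to the boundary.

**Definition 1 (Boundary chain).** Let $\mathcal R\subseteq\mathbb R^N$ be the range of $\mathbf W$. A state is $y=(b,p)\in\mathcal R\times\mathcal R$, where $b$ lists the agents' margins and $p$ their momenta. Draw $z\sim\mathsf N(0,I_N)$. Let $w_{i,j}$ be the weights of Theorem 1 for $a_j=b_i+z_j$, $j\in\mathcal N_i$, and put $e_i=\sum_{j\in\mathcal N_i}(w_{i,j}-\frac1n)z_j$. The next state is
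$$p'=\mathbf W\big(\alpha p+\kappa(\mathbf Wz+e)\big),\qquad b'=\mathbf Wb+p'.\tag{4}$$

Let $P$ be the transition operator, and define
$$s=\bar b+\frac{\alpha\bar p}{1-\alpha},\qquad r=\|b-\bar b\mathbf 1\|+\frac{\|p\|}{1-\alpha},\qquad|y|^2=s^2+r^2 .$$
We write $y_t,s_t,r_t$ for the values after $t$ steps. Clearly $\|b-s\mathbf 1\|\le r$. Averaging (4) and using Theorem 1(i) gives
$$s'=s+k(\bar z+\bar e)\ge s+k\bar z.\tag{5}$$
Since $\|\mathbf Wz+e\|\le\sqrt n\,\|z\|$, (4) also gives
$$|s'-s|\le C_0\|z\|,\qquad r'\le\vartheta r+C_0\|z\|,\tag{6}$$
where $C_0=2k\sqrt n$ and $\vartheta=\max\{\sqrt\rho,\alpha(2-\alpha)\}<1$.

## V. Convergence Analysis

### A. Main Results

Fix a temperature $\tau>0$.

**Assumption 1.** Each $f_i$ is $C^\infty$, and $\int e^{-\mathcal F/\tau}dx<\infty$.

**Assumption 2.** The stochastic gradients are $g^{[t]}_{j,i}=\nabla f_j(x_i^{[t-1]})-\sigma Z_j^{[t]}$, where the $Z_j^{[t]}\sim\mathsf N(0,I_d)$ are independent. As $\gamma\to0$, the noise level satisfies $k\gamma\sigma^2/(2N)=\tau$.

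**Assumption 3.** There are a closed set $\Sigma\subset\mathbb R^d$, covered by countably many $C^1$ submanifolds of codimension at least two, and a smooth embedded hypersurface $\Gamma$, relatively closed in $\mathbb R^d\setminus\Sigma$, with the following properties. The function $\mathcal E$ is locally constant on $\Omega=\mathbb R^d\setminus(\Gamma\cup\Sigma)$ and jumps by exactly one across $\Gamma$. Also $x^{[0]}\notin\Sigma$.

No bound on heterogeneity is needed. Assumption 3 holds, for almost every $x^{[0]}$, if the margins of the validation samples against each wrong class are smooth in $x$ and have regular, pairwise transversal zero sets. One takes $\Sigma$ to be the union of the pairwise intersections. For linear classifiers it suffices that the feature vectors are nonzero and pairwise non-parallel.

**Theorem 2.** *For the boundary chain started at $0$, the limit $\lambda=\lim_{t\to\infty}\mathbb Es_t^+/\mathbb Es_t^-$ exists and lies in $(1,\infty)$. It depends only on $\mathbf W$, $\alpha$ and $\kappa$. Under Assumptions 1–3, define the probability measure*
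$$\Pi(dx)\propto e^{-\mathcal F(x)/\tau}\,\lambda^{-\mathcal E(x)}\,dx.\tag{7}$$
*Let $T=\lfloor\theta/(k\gamma)\rfloor$. For every agent $i$ and every bounded Borel function $\phi$ that is continuous almost everywhere,*
$$\lim_{\theta\to\infty}\ \limsup_{\gamma\to0}\ \Big|\mathbb E\,\phi\big(x_i^{[T]}\big)-\int\phi\,d\Pi\Big|=0 .$$

The proof also identifies the dynamics at each finite horizon $\theta$; see (9). The choice $\phi=\mathcal E$ is allowed. The exponent in (7) is the *number* of errors, so enlarging $\mathcal Q$ does not dilute the influence of an individual sample.

**Theorem 3.** *(i) There are $c>0$ and $N_0$, depending only on $n,\rho,\alpha,\kappa$, such that $\lambda\ge e^{cN}$ whenever $N\ge N_0$.*

*(ii) On the complete graph with $\kappa=1$ and $\alpha=0$, we have $\lambda\ge2^{N-1}/\sqrt N$ for every $N\ge2$.*

Part (i) covers ROSS with its original normalization $\kappa=n$.

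### B. Proof of Our Main Results

We use four lemmas, proved in the appendices. The first three concern the boundary chain. In Lemmas 1 and 2 the constants may depend on $n,\rho,\alpha,\kappa$ and on the stated parameters, but not on $N$.

**Lemma 1.** *The mean push $D(y)=\mathbb E[\bar e\mid y]$ satisfies $D(y)\ge ce^{-C|y|^2}$. For each $\ell>0$ there is $c_\ell>0$ such that $\mathbb E[(\bar z+\bar e)^-\mid y]\le e^{-c_\ell N}$ whenever $|y|\le\ell$.*

**Lemma 2.** *Let $M\ge1$, let $a>0$ be sufficiently small, and put $V(y)=\exp(aN(Mr^2-s^2))$. Then*
$$P^jV\le\tfrac12V+e^{N(C-c|y|^2)},\qquad j=1,2 .$$
*Moreover, $P^tV(y)\le e^{CN}$ whenever $t\ge1$ and $\vartheta^tr^2\le1$.*

**Lemma 3.** *For the chain started at $0$, we have $\mathbb Es_t^\pm\to\infty$, and the limit $\lambda$ exists and lies in $(1,\infty)$. With $\psi(s)=s^+/\lambda-s^-$, there is $C=C(\mathbf W,\alpha,\kappa)$ such that for every initial state $y$ and every $t$,*
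$$|\mathbb E_y\psi(s_t)-\psi(s)|\le C(1+r).$$

We also need three standard facts. Let $\mathcal L$ be the self-adjoint operator on $L^2(\Pi)$ associated with the closure of the form $\tau\int|\nabla U|^2d\Pi$ on $C_c^\infty(\mathbb R^d)$. On $\Omega$ it acts as $\tau\Delta-\nabla\mathcal F\cdot\nabla$. Call the side of $\Gamma$ with fewer errors the $+$ side, and let $\nu$ be the unit normal pointing into it.

**Fact 1** ([18, Ch. 1]). The semigroup $e^{t\mathcal L}$ contracts $L^\infty$. Since $\Pi$ is finite, a cutoff argument shows that the kernel of $\mathcal L$ consists exactly of the constants. By the spectral theorem, $e^{t\mathcal L}\phi\to\int\phi\,d\Pi$ in $L^2(\Pi)$.

**Fact 2** (transmission regularity, iterated; [19, Ch. 3], [20, Ch. 4]). Let $O$ be open and disjoint from $\Sigma$. Suppose that $U_0,U_1,\ldots\in H^1_{\rm loc}(O)$ satisfy $\mathcal LU_j=U_{j+1}$ weakly. Then $U_0$ is continuous, is smooth up to $\Gamma$ from each side, and satisfies
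$$\lambda\,\partial_\nu^+U_0=\partial_\nu^-U_0\quad\text{on }\Gamma.\tag{8}$$
On a compact subset of $O$, each one-sided $C^m$ norm of $U_0$ is at most a constant times a finite sum of local $L^2$ norms of the $U_j$.

**Fact 3** ([21, Ch. 5], [22, Ch. 8]). Compact subsets of $\Sigma$ have zero capacity: there are functions in $C_c^\infty$ with values in $[0,1]$ that equal $1$ near the subset and have arbitrarily small $H^1$ norm. If a bounded open set $O$ satisfies the exterior ball condition, then the solution of $\mathcal L\Phi=\Phi$ with $\Phi-1\in H_0^1(O)$ takes values in $[0,1]$ and extends continuously by $1$ to $\partial O$.

The last lemma transfers Lemma 3 to ROSS. Put $\epsilon=\gamma\sigma$, so that $\gamma$ is a constant multiple of $\epsilon^2$. Let $\bar x^{[t]}$ and $\bar u^{[t]}$ be the averages over agents, and define
$$\bar S^{[t]}=\bar x^{[t]}-\frac{\alpha\gamma}{1-\alpha}\bar u^{[t]},\qquad B=\lceil\epsilon^{-1/10}\rceil,\qquad Y_l=\bar S^{[lB]},\qquad t_l=lBk\gamma .$$

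**Lemma 4.** *Let $\mathcal K\subset\mathbb R^d\setminus\Sigma$ be compact and contain $x^{[0]}$. Let $l_*$ be the smaller of $\lfloor T/B\rfloor$ and the first $l$ with $Y_l\notin\mathcal K$. Let $U$ be bounded on $[0,\theta]\times\mathbb R^d$. For $x$ in a neighborhood of $\mathcal K$, suppose that $U$ is continuous, is $C^3$ in $(t,x)$ up to $\Gamma$ from each side, satisfies (8), and solves $\partial_tU+\mathcal LU=0$ off $\Gamma$. Then, as $\gamma\to0$,*
$$\mathbb E\,U(t_{l_*},Y_{l_*})\to U(0,x^{[0]}).$$
*Moreover, $(x_i^{[T]}-Y_{l_*})\mathbf 1\{Y_{l_*}\in\mathcal K\}\to0$ in probability.*

*Proof of Theorem 2.* The claims about $\lambda$ are in Lemma 3.

We first show that ROSS stays away from $\Sigma$ and from infinity. Fix $\delta\in(0,\frac12)$ and a ball $O_0$ around $x^{[0]}$ whose closure misses $\Sigma$. Take $R$ large and apply Fact 3 to $\Sigma\cap\{|x|\le R\}$. Let $\chi$ be the maximum of the resulting function and $\min\{1,(|x|-R+1)^+\}$. Since $\Pi$ is finite, the energy $\int(\tau|\nabla\chi|^2+\chi^2)\,d\Pi$ can be made arbitrarily small.

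Cover $\Sigma\cap\{|x|\le R\}$ by finitely many closed balls that lie in $\{\chi=1\}$ and miss $O_0$. Remove them from $\{|x|<R\}$ to obtain $O$. Let $\Phi$ be as in Fact 3, extended by $1$ outside $O$. By the Dirichlet principle, $\int_O\Phi^2d\Pi$ is at most the energy of $\chi$. By Fact 2 on $O_0$, we can therefore arrange that $\Phi(x^{[0]})\le\delta$. Lemma 4 with $\mathcal K=\{\Phi\le\frac12\}$ and $U=e^{-t}\Phi$ now gives
$$\limsup_{\gamma\to0}\ \mathbb P(Y_{l_*}\notin\mathcal K)\le2e^\theta\delta .$$

Next let $\phi\in C_c^\infty(\Omega)$ and $U(t,\cdot)=e^{(\theta-t)\mathcal L}\phi$. Every $\mathcal L^j\phi$ belongs to $C_c^\infty(\Omega)$, so $(-\partial_t)^jU=\mathcal L^jU$ is bounded by Fact 1. By Fact 2, $U$ meets the hypotheses of Lemma 4. We apply the lemma with the same $\mathcal K$ and then let $\delta\to0$, obtaining
$$\lim_{\gamma\to0}\mathbb E\,\phi\big(x_i^{[T]}\big)=\big(e^{\theta\mathcal L}\phi\big)(x^{[0]}).\tag{9}$$

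As $\theta\to\infty$, the function $e^{\theta\mathcal L}\phi-\int\phi\,d\Pi$ and its images under all powers of $\mathcal L$ tend to zero in $L^2(\Pi)$. By Fact 2 it tends to zero at $x^{[0]}$. This proves the theorem for $\phi\in C_c^\infty(\Omega)$.

Finally, $\Omega$ is open and $\Pi(\Omega)=1$. Hence any bounded, almost everywhere continuous $\phi$ lies between two functions in $\mathbb R+C_c^\infty(\Omega)$ whose $\Pi$-integrals are arbitrarily close. The general case follows. ∎

*Proof of Theorem 3.* Put $I(s)=\mathbb E(k\bar z-|s|)^+$. By symmetry, $\mathbb E(s+k\bar z)^\pm=s^\pm+I(s)$. Hence (5) gives
$$Ps^--s^-\le I(s)\le Ps^+-s^+.\tag{10}$$

(i) Use Lemma 2 with $M=1$ and $a\le1/(4k^2)$. Then
$$I(s)\le ke^{-Ns^2/(2k^2)}\le ke^{-2aNs^2}=kVe^{-aN|y|^2}.$$
We use this bound when $|y|>\ell$. When $|y|\le\ell$, we use instead $Ps^--s^-\le k\,\mathbb E(\bar z+\bar e)^-$ and both parts of Lemma 1. Together these give
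$$Ps^--s^-\le ke^{-aN\ell^2}V+C_\ell\,e^{-c_\ell N}D .$$
For large $N$, Lemmas 1 and 2 also give $V\le2(V-PV)+e^{C_1N}D$, with $C_1$ independent of $N$ and $\ell$.

Choose $\ell$ with $a\ell^2=C_1+1$ and sum along the chain started at $0$, where $V=1$. Since $k\sum_{u<t}\mathbb ED(y_u)=\mathbb Es_t\le\mathbb Es_t^+$, we obtain
$$\mathbb Es_t^-\le2k+Ce^{-cN}\,\mathbb Es_t^+ .$$
Letting $t\to\infty$ gives $1/\lambda\le Ce^{-cN}$, which proves (i).

(ii) Here $k=1$, $b=s\mathbf 1$ and $s'=\sum_jw_j(s+z_j)$. By Theorem 1,
$$(s')^-=(s+\bar z)^-\,\mathbf 1\{s+\max_jz_j\le0\}.$$
The variable $\max_jz_j-\bar z$ is independent of $\bar z$. Let $H$ be its distribution function, and let $\mathsf p$ be the density of $\bar z$. We have $I(s)=\int_0^\infty u\,\mathsf p(u+|s|)\,du$, and $\mathsf p(u+s)\ge\mathsf p(u+|s|)$ for $u\ge0$. Therefore
$$Ps^--s^-=I(s)-\int_0^\infty u\,(1-H(u))\,\mathsf p(u+s)\,du\le\int_0^\infty uH(u)\,\mathsf p(u+|s|)\,du .$$
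The function $H$ is increasing and $\mathsf p(u+|s|)/\mathsf p(u)$ is nonincreasing in $u$. Chebyshev's integral inequality for the measure $u\,\mathsf p(u)\,du$ bounds the last integral by $qI(s)$, where
$$q=\frac{\int_0^\infty uH(u)\mathsf p(u)\,du}{\int_0^\infty u\,\mathsf p(u)\,du}=\frac{\mathbb E[\bar z^-;\ \max_jz_j\le0]}{\mathbb E\bar z^-}=\frac{2^{-N}\sqrt{2/\pi}}{1/\sqrt{2\pi N}}=\frac{\sqrt N}{2^{N-1}} .$$
By (10), summing along the chain started at $0$ gives $\mathbb Es_t^-\le q\,\mathbb Es_t^+$. Hence $\lambda\ge1/q$. ∎

## VI. Consequences for the Validation Set

Write $\Pi_{\mathcal Q}$ for the measure (7) with validation set $\mathcal Q$.

**Corollary 1.** *The odds that a sample $\xi\in\mathcal Q$ is classified correctly are exactly $\lambda$ times as large under $\Pi_{\mathcal Q}$ as under $\Pi_{\mathcal Q\setminus\{\xi\}}$. In particular, take a binary linear classifier, orthonormal validation features with arbitrary labels, and $f_i(x)=|x|^2/2$ for all $i$. Then the limiting expected validation accuracy of ROSS is $\lambda/(1+\lambda)$.*

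*Proof.* The first claim is immediate from (7). In the example, the margins are independent under $\Pi_{\mathcal Q}$. Each has a centered Gaussian density reweighted by $1/\lambda$ on the negative half-line. Apply Theorem 2 with $\phi=\mathcal E$. ∎

In this example the gradients contain no information about any label. Yet ten fully connected agents with $\kappa=1$ and $\alpha=0$ reach a validation accuracy above $99.3\%$, by Theorem 3(ii). Thus accuracy on $\mathcal Q$ is not a held-out estimate in this regime.

Adding agents lowers the temperature in proportion to $1/N$. On expanders, the growth of $\ln\lambda$ at least makes up for this.

**Corollary 2.** *Fix $\mathcal Q$, the parameters $n,\rho,\alpha,\kappa$, and the product $\gamma\sigma^2$. Fix $\mathcal F$, bounded below, with $\int e^{-\mathcal F/\tau_0}dx<\infty$ for some $\tau_0>0$. For large $N$, the price per validation error $\beta=\tau\ln\lambda$ is at least $c\gamma\sigma^2$, with $c>0$ independent of $N$. Let $J=\mathcal F+\beta\mathcal E$, with essential infimum $J^*$. For every $\delta>0$,*
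$$\Pi(J>J^*+\delta)\to0\qquad\text{as }N\to\infty .$$

*Proof.* The bound on $\beta$ follows from Assumption 2 and Theorem 3(i).

For each of the finitely many level sets $\{\mathcal E=m\}$ of positive volume, let $\mathcal F_m$ be the essential infimum of $\mathcal F$ on it. Then $J^*=\min_m(\mathcal F_m+\beta m)$. So the volume of $\{J\le J^*+\delta/2\}$ is bounded below independently of $\beta$. Also $J-J^*\ge\mathcal F-\max_m\mathcal F_m$ almost everywhere. For $\tau<\tau_0$, the probability in question is therefore at most
$$Ce^{\delta/(2\tau)}\,e^{-\delta(1/\tau-1/\tau_0)}\int e^{-\mathcal F/\tau_0}dx ,$$
which tends to zero. ∎

This holds even when all agents have the same loss, so the penalty is not caused by heterogeneity.

## VII. Conclusion and Future Work

In the diffusion limit, ROSS trains on its validation set. It samples the Gibbs law of the training loss plus a fixed price per validation error, and on bounded-degree expanders this price does not vanish as the network grows.

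Several questions remain. We have no matching upper bound on $\lambda$. On rings, and on complete graphs with $\kappa=N$, we prove $1<\lambda<\infty$ but do not determine its growth. We also do not treat learning rates so large that many samples are disputed at once, or the Monte Carlo estimator used in the experiments of [1]. We therefore make no claim about the accuracies reported there.

## References

[1] L. Wang, Y. Yuan, F. Li, L. Duan, "ROSS: RObust decentralized Stochastic learning based on Shapley values," arXiv:2411.00365.

[2] L. Wang, Y. Yuan, C. Wang, F. Li, "PDSL: Privacy-preserved decentralized stochastic learning with heterogeneous data distribution," arXiv:2503.23726.

[3] Q. Sun et al., "ShapleyFL: Robust federated learning based on Shapley value," KDD, 2023.

[4] K. Otmani, R. Elazouzi, V. Labatut, "FedSV: Byzantine-robust federated learning via Shapley value," arXiv:2502.17526.

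[5] D. Kuznetsov, Z. Wang, "Fairness-aware federated learning with trajectory Shapley value," arXiv:2605.30336.

[6] Y. Shen, Z. Yang, H. Liu, "Validation-induced Shapley shifts: How validation structure distorts data valuation," arXiv:2607.03675.

[7] A. Blum, M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," ICML, 2015.

[8] M. Welling, Y. W. Teh, "Bayesian learning via stochastic gradient Langevin dynamics," ICML, 2011.

[9] Z. Li, S. Malladi, S. Arora, "On the validity of modeling SGD with stochastic differential equations," NeurIPS, 2021.

[10] O. Catoni, *PAC-Bayesian Supervised Classification*, IMS, 2007.

[11] Y. Bermudez, S. M. Perlaza, I. Esnaola, "Decentralized machine learning with centralized performance guarantees via Gibbs algorithms," arXiv:2604.20492.

[12] J. M. Harrison, L. A. Shepp, "On skew Brownian motion," *Ann. Probab.* 9, 1981.

[13] V. Bogdanskii, I. Pavlyukevich, A. Pilipenko, "Limit behaviour of random walks on $\mathbb Z^m$ with two-sided membrane," arXiv:2108.02193.

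[14] D. Erhard, T. Franco, E. Pimenta, D. Schmid, "A functional CLT for a random walk in the presence of a semipermeable membrane," arXiv:2612.21324.

[15] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[16] H. Yu, R. Jin, S. Yang, "On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization," ICML, 2019.

[17] R. Jia et al., "Towards efficient data valuation based on the Shapley value," AISTATS, 2019.

[18] M. Fukushima, Y. Oshima, M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, de Gruyter, 2011.

[19] O. A. Ladyzhenskaya, N. N. Ural'tseva, *Linear and Quasilinear Elliptic Equations*, Academic Press, 1968.

[20] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[21] D. R. Adams, L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

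[22] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

## Appendix A. Proof of Lemma 1

Let $|y|\le\ell$. Then $\|b\|\le|s|+r\le\sqrt2\,\ell$, so at least half of the agents have $|b_i|\le2\ell$. For each such agent, fix two distinct $j,j'\in\mathcal N_i$ and consider the event
$$\{z_j>2\ell+1,\ z_{j'}<-2\ell-1\}.$$
It has probability at least $ce^{-C\ell^2}$, and on it $e_i\ge2/n^2$ by Theorem 1(i). All $e_i$ are nonnegative, so taking $\ell=|y|$ proves the first claim.

Each neighborhood meets at most $n^2$ neighborhoods. We can therefore select at least $N/(2n^2)$ of these agents with disjoint neighborhoods, and their events are independent. By Hoeffding's inequality, there is $\delta_\ell>0$ such that $\mathbb P(\bar e<\delta_\ell)$ is exponentially small in $N$. So is $\mathbb P(\bar z<-\delta_\ell)$. The variable $(\bar z+\bar e)^-$ vanishes outside these two events and is at most $|\bar z|$. The Cauchy–Schwarz inequality gives the second claim. ∎

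## Appendix B. Proof of Lemma 2

Let $z^{(1)},z^{(2)},\dots$ be the successive noise vectors. Put $\zeta^2=\|z^{(1)}\|^2+\|z^{(2)}\|^2$ and $\delta=(1-\vartheta)/4$. By (6) and Young's inequality, for $j=1,2$,
$$r_j^2\le\vartheta r^2+C\zeta^2,\qquad s_j^2\ge(1-\delta)s^2-C\zeta^2 .$$
The variable $N\zeta^2$ is chi-squared with $2N$ degrees of freedom, so $\mathbb Ee^{N\zeta^2/4}=2^N$. For small $a$ it follows that
$$P^jV\le2^N\exp\big(aN[(1-4\delta)Mr^2-(1-\delta)s^2]\big).$$
If $Mr^2\ge s^2/2$, the bracket is at most $Mr^2-s^2-2\delta Mr^2$, and $|y|^2\le3Mr^2$. Otherwise the bracket is at most $-s^2/4$, and $|y|^2\le\frac32s^2$. In both cases,
$$P^jV\le(1+V)\,2^Ne^{-cN|y|^2}.$$
When $c|y|^2\ge2\ln2$, we have $2^Ne^{-cN|y|^2}\le\frac12$. Otherwise $V\le e^{CN}$. This proves the first claim.

Similarly, $r_t^2\le\vartheta^tr^2+C\sum_{u\le t}\vartheta^{t-u}\|z^{(u)}\|^2$. Independence and Jensen's inequality give
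$$P^tV\le\mathbb E\,e^{aNMr_t^2}\le e^{aNM\vartheta^tr^2}\,2^{N/(1-\vartheta)},$$
which proves the second claim. ∎

## Appendix C. Proof of Lemma 3

Constants may now depend on $N$. We keep the notation $\zeta$ from Appendix B. For $m\in\mathbb R$ let
$$A(m)=\big\{y:\ |s-m|\le2k,\ r\le1+2C_0/(1-\vartheta)\big\}.$$

*Step 1: reaching $A(m)$.* In any step, with a fixed probability $p_*>0$, all $z_j$ lie in $[1,2]$ if $s\le m$, or all lie in $[-2,-1]$ if $s>m$. On this event, whatever the weights, $s$ moves in the direction of $m$ by an amount in $[k,2k]$, and $r'\le\vartheta r+2C_0$. Hence
$$P^t(y,A(m))\ge p_*^t\qquad\text{for all }t\ge C(1+|y|+|m|).\tag{11}$$

*Step 2: splitting.* Consider the free chain, obtained by setting $e=0$ in (4). Its state after two steps is an affine function of $(z^{(1)},z^{(2)})$, whose linear part does not depend on $y$. This function maps onto $\mathcal R\times\mathcal R$. Indeed, $\mathbf W$ is invertible on $\mathcal R$, so the two successive momenta $p',p''$ can be given arbitrary values in $\mathcal R$, and $b''=\mathbf W^2b+\mathbf Wp'+p''$.

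The set $A(0)$ is bounded. So for large $L$ and all $y\in A(0)$, the law of the free two-step state on the event $\{\zeta\le L\}$ dominates a fixed multiple of the uniform law on the unit ball of $\mathcal R\times\mathcal R$.

The free chain commutes with the shift $b\mapsto b+m\mathbf 1$. Fix $m$ so large that, starting from $A:=A(m)$ and on $\{\zeta\le L\}$, all $b_i+z_j$ are positive in both steps. The free and true chains then agree on this event. Thus there are $\delta>0$ and a compactly supported probability measure $\mu$ with $P^2(y,\cdot)\ge2\delta\mathbf 1_A(y)\mu$. Define
$$\tilde P(y,\cdot)=P^2(y,\cdot)-\delta\mathbf 1_A(y)\mu\ \ge\tfrac12P^2(y,\cdot),\qquad G=\sum_{j\ge0}\tilde P^j .$$

Since $\tilde P1=1-\delta\mathbf 1_A$, we have $\delta G\mathbf 1_A\le1$. By (11), for each $\ell\ge1$ there is $j$ with $\mathbf 1\{|y|\le\ell\}\le e^{C\ell}\tilde P^j\mathbf 1_A$. Hence $G\mathbf 1\{|y|\le\ell\}\le e^{C\ell}/\delta$. Summing over integer $\ell$ shows that $Ge^{-c|y|^2}$ is bounded for every $c>0$. Lemma 2 gives $V\le2(V-\tilde PV)+Ce^{-c|y|^2}$, and therefore
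$$GV\le2V+C.\tag{12}$$

*Step 3: two harmonic functions.* There is $C_2\ge1$ such that, if $|s|>C_2(r+\zeta)$, then $s_2$ and all $b_i+z_j$ in the next two steps have the sign of $s$. On this event, $s_2^\pm-s^\pm$ coincides with the mean-zero variable $\pm\mathbf 1\{\pm s>0\}\,k(\bar z^{(1)}+\bar z^{(2)})$. Hence
$$|P^2s^\pm-s^\pm|\le C\,\mathbb E\big[\zeta;\ C_2\zeta\ge|s|-C_2r\big]\le C\exp\big(-c\,((|s|-C_2r)^+)^2\big).$$
We have $((|s|-C_2r)^+)^2\ge s^2/2-C_2^2r^2$. Choose $M=2C_2^2$ and $2aN\le c$ in Lemma 2, so that the right-hand side is at most $CV$. Since $V$ is bounded away from zero on $A$, also $|\tilde Ps^\pm-s^\pm|\le CV$.

By (12), the limits
$$h_\pm=\lim_{j\to\infty}\tilde P^js^\pm=s^\pm+G(\tilde Ps^\pm-s^\pm)$$
exist. They satisfy $h_\pm\ge0$, $\tilde Ph_\pm=h_\pm$ and $|h_\pm-s^\pm|\le C(1+V)$.

Consequently $P^2h_\pm=h_\pm+\delta\mu(h_\pm)\mathbf 1_A$. We iterate this identity and use $P^{2j}V\le V+C$, which follows from Lemma 2. Uniformly in $j$, we get
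$$\mathbb E_ys_{2j}^\pm=s^\pm+\mu(h_\pm)L_j(y)+O(1+V(y)),\qquad L_j=\delta\sum_{i<j}P^{2i}\mathbf 1_A.\tag{13}$$

*Step 4: the constant $\lambda$.* For large $m'$, the bound $|h_--s^-|\le C(1+V)$ shows that $h_->0$ on $A(-m')$. By (11) and $\tilde Ph_-=h_-$, it follows that $h_->0$ everywhere. So $\mu(h_-)>0$.

Start the chain at $0$. By (5), $\mathbb Es_t^+\ge c\sqrt t$, so (13) gives $L_j(0)\to\infty$. By Lemma 1, $D$ is bounded away from zero on $A$, so $\mathbb Es_{2j}\ge cL_j(0)$. Comparing with (13) yields $\mu(h_+)>\mu(h_-)$. One step changes $\mathbb Es_t^\pm$ by at most $C_0$, so parity is immaterial. Thus $\mathbb Es_t^\pm\to\infty$ and
$$\lambda=\mu(h_+)/\mu(h_-)\in(1,\infty).$$

For $\psi=s^+/\lambda-s^-$, the terms containing $L_j$ in (13) cancel. Hence $|\mathbb E_y\psi(s_t)-\psi(s)|\le C(1+V(y))$ for all $t$.

To replace $V$ by $r$, first run $t_0=O(1+r)$ steps, where $t_0\ge1$ and $\vartheta^{t_0}r^2\le1$. Since $\psi$ is 1-Lipschitz, $\mathbb E\psi(s_t)$ changes by at most $C_0t_0$ during these steps. Afterwards apply the preceding bound, using $P^{t_0}V\le C$ from Lemma 2. ∎

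## Appendix D. Proof of Lemma 4

We write $\tilde O$ for bounds up to powers of $\ln(1/\epsilon)$. There are $O(\epsilon^{-2})$ rounds. So all $|Z_j^{[t]}|$ are at most $\ln(1/\epsilon)$, except with probability smaller than every power of $\epsilon$. All quantities averaged below are bounded or grow polynomially in the noise, and we discard events of such small probability without further comment.

By (3),
$$\bar S^{[t]}-\bar S^{[t-1]}=\frac kN\sum_i\sum_{j\in\mathcal N_i}w_{i,j}\big(\epsilon Z_j^{[t]}-\gamma\nabla f_j(x_i^{[t-1]})\big).\tag{14}$$
While the models are in a bounded neighborhood of $\mathcal K$, we have $\gamma g_{j,i}=\tilde O(\epsilon)$. The contraction in (6), applied to each coordinate of (3), then shows inductively that
$$|x_i^{[t]}-\bar S^{[t]}|+\gamma|u_i^{[t]}|=\tilde O(\epsilon).\tag{15}$$
So if $Y_0,\dots,Y_l\in\mathcal K$, all agent and coalition models in the next $B$ rounds lie within $\tilde O(B\epsilon)$ of $Y_l$. This proves the last claim of the lemma.

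Put $\eta=\epsilon B^{3/4}$. Call a block $l<l_*$ *near* if $\operatorname{dist}(Y_l,\Gamma)\le\eta$, and *far* otherwise. Let $\mathbb E_l$ denote conditional expectation at the start of block $l$, and put
$$\Delta_lU=U(t_{l+1},Y_{l+1})-U(t_l,Y_l).$$

*Step 1: far blocks.* The partial sums of the noise over one block are $\tilde O(\sqrt B)$. By induction on the rounds, using (14) and (15), all coalition models stay within $\tilde O(\epsilon\sqrt B)=o(\eta)$ of $Y_l$, and all weights are uniform.

By regularity of the graph, $Y_{l+1}-Y_l$ is then, up to $\tilde O(B^2\epsilon^3)$, a Gaussian vector with mean $-Bk\gamma\nabla\mathcal F(Y_l)$. Its covariance is $(Bk^2\epsilon^2/N)I_d=2\tau Bk\gamma I_d$. Taylor's formula and $\partial_tU+\mathcal LU=0$ give
$$\mathbb E_l\Delta_lU=\tilde O(B^3\epsilon^3).\tag{16}$$

*Step 2: coupling a near block with the boundary chain.* Let $o$ be the point of $\Gamma$ nearest to $Y_l$, and let $\nu$ be the normal there. Let $\mathsf d$ be the signed distance to $\Gamma$, positive on the $+$ side. By compactness, it is smooth with bounded derivatives on a fixed tube around $\Gamma$ near $\mathcal K$.

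Start the boundary chain at
$$b_i=\langle x_i-o,\nu\rangle/\epsilon,\qquad p_i=-\gamma\langle u_i,\nu\rangle/\epsilon,$$
and drive it for $B$ steps by $z_j=\langle Z_j,\nu\rangle$. This initial state lies in $\mathcal R\times\mathcal R$ by (3). It has $r_0=\tilde O(1)$ by (15), and $Y_l=o+\epsilon s_0\nu$.

As long as ROSS and the chain have used the same weights, the scaled normal coordinates of ROSS follow (4) with each $z_j$ perturbed by $O(\epsilon)$. They therefore differ from those of the chain by $O(B\epsilon)$. Also $\mathsf d(x)=\langle x-o,\nu\rangle+O(|x-o|^2)$. Thus, in the next round,
$$\frac{\mathsf d(x_{i,S})}{\epsilon}=b_i+\frac1{|S|}\sum_{j\in S}z_j+\tilde O(B^2\epsilon).$$
Near $o$ and off $\Gamma$, we have $\mathcal E=\text{const}-\mathbf 1\{\mathsf d>0\}$. So the weights agree in this round too, unless some $b_i+|S|^{-1}\sum_{j\in S}z_j$ is $\tilde O(B^2\epsilon)$ in absolute value.

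Given the past, each of these finitely many variables is Gaussian with variance at least $1/n$. Hence the weights agree throughout the block with probability $1-\tilde O(B^3\epsilon)$. On that event, (14) gives
$$Y_{l+1}=o+\epsilon s_B\nu+\epsilon X+O(B\epsilon^2).\tag{17}$$
Here $X$ is a sum of the components of the $Z_j$ orthogonal to $\nu$, with coefficients given by the weights of the boundary chain. These weights depend only on the normal components, which are independent of the orthogonal ones. So $\mathbb E_lX=0$.

*Step 3: the error in a near block.* Since $U$ is continuous, its tangential derivatives from the two sides agree at $o$. Its normal derivatives satisfy (8). Hence, throughout the block,
$$U(t,x)=U(t_l,o)+\langle\mathsf v,x-o\rangle+\partial_\nu^-U(t_l,o)\,\psi(\langle x-o,\nu\rangle)+\tilde O(B^2\epsilon^2)$$
for a bounded vector $\mathsf v\perp\nu$. This also holds between $\Gamma$ and its tangent plane, where $\langle x-o,\nu\rangle=\tilde O(B^2\epsilon^2)$.

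Insert (17). The tangential term has mean zero up to $O(B\epsilon^2)$. By Lemma 3, the term containing $\psi$ contributes $O(\epsilon(1+r_0))$ to $\mathbb E_l\Delta_lU$. Failure of the coupling contributes $\tilde O(B^3\epsilon\cdot B\epsilon)=o(\epsilon)$. Therefore
$$\mathbb E_l\Delta_lU=\tilde O(\epsilon).\tag{18}$$

*Step 4: the number of near blocks.* Let $\Psi(u)=u+\sqrt{u^2+\eta^2}$. This function is increasing and convex, and $\Psi''\ge c/\eta$ on $[-2\eta,2\eta]$. On a neighborhood of $\mathcal K$, define $\Theta$ as $\Psi(\mathsf d)$ times a fixed smooth cutoff in $\mathsf d$ that equals $1$ near $\Gamma$ and is supported inside the tube.

Uniformly in $\epsilon$, both $\Theta$ and $\nabla\Theta$ are bounded, and $\nabla^2\Theta\succeq-CI_d$. In a far block, Step 1 therefore gives
$$\mathbb E_l\Theta(Y_{l+1})-\Theta(Y_l)\ge-CB\epsilon^2 .$$
In a near block, $|\epsilon s_0|\le\eta$. By (5), $s_B$ is at least $s_0$ plus a centered Gaussian of variance $k^2B/N$. Step 2 and the properties of $\Psi$ then give
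$$\mathbb E_l\Theta(Y_{l+1})-\Theta(Y_l)\ge\frac{cB\epsilon^2}{\eta}-\tilde O(B^4\epsilon^2)\ge c'\epsilon B^{1/4}.$$
There are $O(B^{-1}\epsilon^{-2})$ blocks and $\Theta$ is bounded. Summing over $l<l_*$ shows that the expected number of near blocks is $O(\epsilon^{-1}B^{-1/4})$.

Combining this count with (16) and (18), we obtain
$$\big|\mathbb E\,U(t_{l_*},Y_{l_*})-U(0,x^{[0]})\big|=\tilde O\big(B^2\epsilon+B^{-1/4}\big),$$
which tends to zero because $B=\lceil\epsilon^{-1/10}\rceil$. ∎
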